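# The CBPO Objective Gap in Three Inequalities: A Direct Proof with Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-Behavior Policy Optimization (CBPO) trains a policy by regression on records from several sources. Its main theorem, due to Cheng et al. (2026), bounds the KL-regularized objective gap by four error terms and a coverage penalty. The original proof uses two lemmas, one that partitions the records by coverage and one that follows a near-minimizing policy through five comparisons and a limit. We give a direct proof consisting of a scalar inequality, its sum, and one comparison of suprema. The proof keeps every constant and needs only an upper bound on the residual at poorly covered records. A small change to the scalar inequality also reduces the coverage penalty. Finally, an example with five completions shows that none of the theorem's coefficients can be lowered.

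## 1 Introduction

The optimal policy of KL-regularized reinforcement learning is an exponential tilt of the reference policy, so its log-probabilities can serve as regression targets. CBPO fits these targets on offline demonstrations, reference responses, and current and past rollouts (Cheng et al., 2026). A guarantee for this procedure must connect the regression loss on the stored records to the objective value of the fitted policy.

Theorem 1 of Cheng et al. (2026, Appendix A.4) makes this connection through four errors. **Approximation error** comes from the policy class. **Normalizer error** comes from estimating the target. **Sampling error** comes from the finite archive. **Optimization error** comes from inexact fitting. A further term charges for records that the fitted policy produces much more often than the training distribution does.

We shorten the proof with two observations. First, the geometric mean of the two record distributions gives a bound that holds at every record, so it can be summed without partitioning the space. Second, the population excess error and the optimization error are the same supremum, taken for two uniformly close losses. They can therefore be compared without choosing a near-minimizer.

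Section 4.1 contains the whole proof, which uses no external result beyond the Cauchy–Schwarz and triangle inequalities. The refinement in Section 4.3 and the example in Section 5 are additional results, and the proof does not depend on them.

## 2 Related Work

**Regression for KL-regularized objectives.** The tilted optimal policy and the identity expressing the objective gap as a divergence from it are standard (see Rafailov et al., 2023). A$^\star$-PO regresses on targets with an estimated normalizer and is analyzed under realizability (Brantley et al., 2025). Zhang and Zhang (2026) bound the same gap by a log-mean-exp loss times a worst-case density ratio. The theorem studied here and its four error terms are due to Cheng et al. (2026). Theirs is the only earlier proof of it that we know.

**Change of measure under partial coverage.** Truncating a density ratio is a standard device. For example, Simchowitz et al. (2023, Lemma A.1) record that $\mathbb E_P h\le t\,\mathbb E_Q h+M\,P(dP/dQ>t)$ for $0\le h\le M$ and $t>0$. Amortila et al. (2024) use clipped ratios in online reinforcement learning, and Chen et al. (2025) study the tail probability of the ratio under the name coverage profile. Cheng et al. combine truncation with Cauchy–Schwarz to obtain square-root dependence on the threshold. Our scalar inequality is a pointwise form of that idea.

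**Empirical risk minimization.** The bound of excess risk by twice a uniform deviation goes back to Vapnik and Chervonenkis (see Devroye et al., 1996, Lemma 8.2). Bottou and Bousquet (2007) add optimization error to the decomposition into approximation and estimation errors. Our comparison of suprema is this classical argument, with the normalizer error included in the uniform deviation.

## 3 Preliminaries

We recall the setting of Cheng et al. (2026) and then define the quantities in their bound. The data regime is arbitrary but fixed, so we drop their regime subscript $g$.

### 3.1 Objective and Residual

Prompts $x$ and completions $y$ are discrete. We are given a prompt distribution $\rho$, a reference policy $\pi_{\mathrm{ref}}$, a bounded reward $r$, and $\beta>0$. Every policy has the same support as $\pi_{\mathrm{ref}}$, and unmarked sums run over the pairs $(x,y)$ in that support. As in the original statement, the expectations involved are taken to be finite. The objective and the tilted policy are

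$$
J(\pi)=\mathbb E_{x\sim\rho,\;y\sim\pi(\cdot\mid x)}\left[r(x,y)-\beta\log\frac{\pi(y\mid x)}{\pi_{\mathrm{ref}}(y\mid x)}\right],
\qquad
\pi^\star(y\mid x)=\frac{\pi_{\mathrm{ref}}(y\mid x)\exp(r(x,y)/\beta)}{Z(x)},
$$

where $Z(x)$ normalizes $\pi^\star(\cdot\mid x)$. The residual of a policy is $e_\pi=\log(\pi/\pi^\star)$. CBPO replaces $Z$ by a positive estimate $\widehat Z$, which shifts the residual by $\epsilon_Z=\log(\widehat Z/Z)$.

### 3.2 Errors and Coverage

Let $q$ be the population distribution of training pairs and $\widehat q$ the empirical distribution of the archive. Write $\|f\|_\mu=(\sum\mu f^2)^{1/2}$. The exact population loss and the training loss, both as root mean squares, are

$$
F(\pi)=\|e_\pi\|_q,\qquad G(\pi)=\|e_\pi+\epsilon_Z\|_{\widehat q}.
$$

For a policy class $\Pi$ and a fitted policy $\widehat\pi\in\Pi$, the four errors are

$$
\begin{aligned}
\varepsilon_{\mathrm{app}}&=\inf_{\pi\in\Pi}F(\pi),
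&\varepsilon_Z&=\|\epsilon_Z\|_{\widehat q},\\
\varepsilon_{\mathrm{sam}}&=\sup_{\pi\in\Pi}\bigl|F(\pi)-\|e_\pi\|_{\widehat q}\bigr|,
\qquad
&\varepsilon_{\mathrm{opt}}&=G(\widehat\pi)-\inf_{\pi\in\Pi}G(\pi).
\end{aligned}
$$

The fitted policy generates pairs with distribution $p(x,y)=\rho(x)\widehat\pi(y\mid x)$. Its uncovered mass at threshold $C$ is

$$
\kappa(C)=\sum p\,\mathbf 1\{p>Cq\}.
$$

## 4 Direct Proof of the Objective-Gap Bound

We begin with the theorem and its proof. We then compare the proof with the original and reduce the coverage penalty.

### 4.1 The Three Inequalities

**Theorem 1 (Objective gap).** Let $\widehat\pi\in\Pi$, $C>0$, and $0\le B<\infty$. If $e_{\widehat\pi}\le B$ wherever $p>Cq$, then

$$
J(\pi^\star)-J(\widehat\pi)
\le
\beta\sqrt C\,\bigl(\varepsilon_{\mathrm{app}}+2\varepsilon_Z+2\varepsilon_{\mathrm{sam}}+\varepsilon_{\mathrm{opt}}\bigr)+\beta B\,\kappa(C).
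$$

**Proof.** At every pair,

$$
p\,e_{\widehat\pi}\le\sqrt{Cpq}\;|e_{\widehat\pi}|+Bp\,\mathbf 1\{p>Cq\}.
\tag{1}
$$

Indeed, both terms on the right are nonnegative, the first suffices when $p\le Cq$, and the second suffices otherwise.

Since $r-\beta\log(\pi/\pi_{\mathrm{ref}})=\beta\log Z-\beta e_\pi$ and $e_{\pi^\star}=0$, the gap equals $\beta\sum p\,e_{\widehat\pi}$. Summing Eq. (1) and using Cauchy–Schwarz with $\sum p=1$ gives

$$
J(\pi^\star)-J(\widehat\pi)\le\beta\sqrt C\,F(\widehat\pi)+\beta B\,\kappa(C).
\tag{2}
$$

For $\pi\in\Pi$, the number $\|e_\pi\|_{\widehat q}$ is within $\varepsilon_{\mathrm{sam}}$ of $F(\pi)$ by definition, and within $\varepsilon_Z$ of $G(\pi)$ by the triangle inequality. Hence $|F-G|\le\varepsilon_Z+\varepsilon_{\mathrm{sam}}$ on $\Pi$, and

$$
\underbrace{\sup_{\pi\in\Pi}\,[F(\widehat\pi)-F(\pi)]}_{=\,F(\widehat\pi)-\varepsilon_{\mathrm{app}}}
\;\le\;
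\underbrace{\sup_{\pi\in\Pi}\,[G(\widehat\pi)-G(\pi)]}_{=\,\varepsilon_{\mathrm{opt}}}
+2(\varepsilon_Z+\varepsilon_{\mathrm{sam}}).
\tag{3}
$$

Inserting Eq. (3) into Eq. (2) completes the proof. ∎

### 4.2 Comparison with the Original Argument

**Strength of the statement.** Cheng et al. obtain the same conclusion for $C\ge1$ under the two-sided bound $|e_{\widehat\pi}|\le B$, so Theorem 1 contains their theorem. Like theirs, it holds for every realization of $\widehat Z$, $\widehat q$, and $\widehat\pi$. It requires no independence, no realizability, and no attainment of either infimum.

The one-sided hypothesis also allows a policy to make some completions arbitrarily unlikely. When there are finitely many pairs, the single constant $B=\max\log(1/\pi^\star)$ works for all policies.

**Steps removed.** Both proofs express the gap as a mean residual by the same substitution. Table 1 compares the remaining work.

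*Table 1: The two proofs after the gap has been written as a mean residual.*

| Task | Cheng et al. (2026) | Section 4.1 |
|---|---|---|
| Pass from $p$ to $q$ | Lemma 1: partition the space, apply Cauchy–Schwarz on the covered part, bound both resulting factors, and estimate the complement | Sum Eq. (1), where Cauchy–Schwarz returns $\sqrt C\,F(\widehat\pi)$ directly |
| Compare $\widehat\pi$ with $\Pi$ | Lemma 2: a chain of five inequalities that removes and restores each perturbation | Bound the difference of $F$ and $G$ once, which gives Eq. (3) |
| Handle unattained infima | Choose an $\eta$-near-minimizer and let $\eta\downarrow0$ | No separate step |

### 4.3 A Smaller Coverage Penalty

Where $p>Cq$, the first term of Eq. (1) was not used. Using it lowers the second term. With $v_+=\max\{v,0\}$, define

$$
\tau(C)=\sum\bigl(p-\sqrt{Cpq}\bigr)_+ .
$$

Each summand is at most $p$ and vanishes when $p\le Cq$. Thus $\tau(C)\le\kappa(C)$, with strict inequality whenever some pair satisfies $0<Cq<p$.

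**Corollary 1 (Reduced coverage penalty).** Theorem 1 holds with $\tau(C)$ in place of $\kappa(C)$. Moreover, $\tau(1)\le\mathrm{TV}(p,q):=\sum(p-q)_+$.

**Proof.** Where $p>Cq$, replace Eq. (1) by

$$
p\,e_{\widehat\pi}
=\sqrt{Cpq}\;e_{\widehat\pi}+\bigl(p-\sqrt{Cpq}\bigr)e_{\widehat\pi}
\le\sqrt{Cpq}\;|e_{\widehat\pi}|+B\bigl(p-\sqrt{Cpq}\bigr).
$$

The rest of the proof is unchanged. The second claim holds because $\sqrt{pq}\ge q$ wherever $p>q$. ∎

At $C=1$, the reduced penalty therefore vanishes as the data become on-policy, for fixed $B$. The original penalty at $C=1$ need not. For $p=(1-\eta,\eta)$ and $q=(1-2\eta,2\eta)$ with $0<\eta<1/2$, we have $\tau(1)\le\eta$ but $\kappa(1)=1-\eta$.

Cheng et al. derive their finite-sample Corollaries 1 and 2 by inserting upper bounds on $\varepsilon_Z$ and $\varepsilon_{\mathrm{sam}}$ into their theorem. Both results consequently hold with $\tau$ in place of $\kappa$.

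## 5 Sharpness of the Constants

The bound is asymptotically attained at any prescribed positive values of its five terms, even under the original two-sided hypothesis.

**Proposition 1 (Simultaneous sharpness).** Fix $\beta>0$, $C\ge1$, and positive numbers $a,z,s,u,t$. Put $R=a+2z+2s+u$. For all large $B$, there is an instance with one prompt, five completions, two candidate policies, and $|e_{\widehat\pi}|\le B$ such that, as $B\to\infty$,

$$
\bigl(\varepsilon_{\mathrm{app}},\varepsilon_Z,\varepsilon_{\mathrm{sam}},\varepsilon_{\mathrm{opt}},B\kappa(C)\bigr)\to(a,z,s,u,t),
\qquad
J(\pi^\star)-J(\widehat\pi)\to\beta\bigl(\sqrt C\,R+t\bigr).
$$

In these instances, $B\tau(C)\to t$ as well.

**Proof.** Let $\eta=\exp(-B)$ and $\Pi=\{\widehat\pi,\pi_0\}$. Take $B\ge\sqrt C R$ large enough that $t/B+3\eta<1$, and prescribe the following values.

| $y$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|
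| $p=\widehat\pi$ | $1-t/B-3\eta$ | $t/B$ | $\eta$ | $\eta$ | $\eta$ |
| $q$ | $(1-\eta)/C$ | $0$ | $\eta$ | $(1-\eta)(1-1/C)$ | $0$ |
| $e_{\widehat\pi}$ | $\sqrt C R$ | $B$ | $R-s$ | $0$ | set below |
| $e_{\pi_0}$ | $-\sqrt C a$ | $0$ | $-(a+s)$ | $0$ | set below |

For $y\le4$, these values determine $\pi^\star=\widehat\pi\exp(-e_{\widehat\pi})$ and $\pi_0=\pi^\star\exp(e_{\pi_0})$, and they give $0<\pi_0\le\pi^\star\le\widehat\pi$. Assign the remaining mass of $\pi^\star$ and of $\pi_0$ to completion 5. Then $\eta\le\pi^\star(5)\le\pi_0(5)<1$. Both policies are therefore positive, and $-B\le e_{\widehat\pi}(5)\le0$. Thus $|e_{\widehat\pi}|\le B$ everywhere.

Set $r(y)=-\beta z\,\mathbf 1\{y=3\}$ and $\pi_{\mathrm{ref}}\propto\pi^\star\exp(-r/\beta)$. The tilted policy is then $\pi^\star$, and

$$
Z=\bigl[1+\pi^\star(3)(\exp(z)-1)\bigr]^{-1}\to1 .
$$

Consider the realization in which every reference draw and every training record equals 3. It has positive probability under independent sampling from $\pi_{\mathrm{ref}}$ and $q$. The CBPO estimate $\widehat Z$ is the mean of $\exp(r/\beta)$ over the reference draws, so $\widehat Z=\exp(-z)$ and $\epsilon_Z\to-z$. The distribution $\widehat q$ is the point mass at 3. It follows that

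$$
\begin{aligned}
F(\widehat\pi)&\to R, &\qquad \|e_{\widehat\pi}\|_{\widehat q}&=R-s, &\qquad G(\widehat\pi)&\to a+s+z+u,\\
F(\pi_0)&\to a, & \|e_{\pi_0}\|_{\widehat q}&=a+s, & G(\pi_0)&\to a+s+z.
\end{aligned}
$$

The four errors therefore converge to $(a,z,s,u)$.

Completions 1 and 3 satisfy $p\le Cq$, while $q(2)=0$. Hence $t/B\le\tau(C)\le\kappa(C)\le t/B+2\eta$. Since $B\eta\to0$, both $B\tau(C)$ and $B\kappa(C)$ tend to $t$. Finally,

$$
\frac{J(\pi^\star)-J(\widehat\pi)}{\beta}
=\sum p\,e_{\widehat\pi}
=(1-t/B-3\eta)\sqrt C\,R+t+O(B\eta)
\to\sqrt C\,R+t .\qquad∎
$$

Any one of the five limits can be made to dominate the others. Thus, among bounds linear in these five terms with coefficients depending only on $\beta$ and $C$, no coefficient in Theorem 1 or Corollary 1 can be lowered, even if the other four are raised.

## 6 Conclusion

The CBPO objective-gap theorem follows by summing one pointwise bound and comparing two suprema. This proof recovers the full theorem under a weaker hypothesis on the residual and leads to a smaller coverage penalty. The constants found by Cheng et al. are optimal for a deterministic bound of this form.

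## 7 Limitations

The original proof is already elementary. Ours removes intermediate constructions but rests on the same two classical inequalities. We do not reprove the separate concentration estimates for $\varepsilon_Z$ and $\varepsilon_{\mathrm{sam}}$. Proposition 1 uses large $B$ and an unlikely sample, so it does not exclude better bounds for fixed $B$ or with high probability.

## References

Philip Amortila, Dylan J. Foster, Nan Jiang, Ayush Sekhari, and Tengyang Xie. Harnessing density ratios for online reinforcement learning. arXiv:2401.09681, 2024.

Léon Bottou and Olivier Bousquet. The tradeoffs of large scale learning. In *Advances in Neural Information Processing Systems 20*, 2007.

Kianté Brantley, Mingyu Chen, Zhaolin Gao, Jason D. Lee, Wen Sun, Wenhao Zhan, and Xuezhou Zhang. Accelerating RL for LLM reasoning with optimal advantage regression. arXiv:2505.20686, 2025.

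Fan Chen, Audrey Huang, Noah Golowich, Sadhika Malladi, Adam Block, Jordan T. Ash, Akshay Krishnamurthy, and Dylan J. Foster. The coverage principle: How pre-training enables post-training. arXiv:2510.15020, 2025.

Du Cheng, Junyu Lu, Jingfan Zhang, Haoxuan Jia, and Shichao Weng. Cross-Behavior Policy Optimization: Unified learning from offline demonstrations and on- and off-policy rollouts via a shared regression target. arXiv:2610.12830, 2026.

Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

Rafael Rafailov, Archit Sharma, Eric Mitchell, Stefano Ermon, Christopher D. Manning, and Chelsea Finn. Direct preference optimization: Your language model is secretly a reward model. In *Advances in Neural Information Processing Systems 36*, 2023.

Max Simchowitz, Anurag Ajay, Pulkit Agrawal, and Akshay Krishnamurthy. Statistical learning under heterogeneous distribution shift. arXiv:2302.13934, 2023.

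Xuanchang Zhang and Tong Zhang. Gibbs-Gap Policy Optimization for off-policy RL with verifiable rewards. arXiv:2610.20814, 2026.
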